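# SHARP ASYMPTOTICS AND LATTICE EFFECTS IN ORDINAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budget of $n$ samples is divided in advance among a fixed number $d$ of populations, and the smallest sample mean is selected. Glynn and Juneja (2004) found the proportions $p^*$ that maximize the exponential decay rate of the probability of false selection. Under their light-tail assumption alone, we find the minimum of this probability over integer allocations up to a factor $1+o(1)$, and we characterize the allocations that attain it. For lattice populations the answer depends on the arithmetic of $p^*$, and the formula valid for populations with densities can be wrong by an arbitrarily large factor.

We then show, for almost all means in any integer-valued exponential family, that the exact optimum locks onto a rational sampling ratio at distance $n^{1/3+o(1)}$ from $np^*$. This is proved when the inferior populations are identically distributed, where we also obtain the second-order term explicitly. For three distinct populations it is proved along a set of budgets of density one.

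## 1 INTRODUCTION

Consider $d$ simulated designs, the $i$th of which yields independent copies of a random variable $X_i$ with mean $\mu_i$. We seek the design with the smallest mean. Ordinal optimization divides $n$ samples among the designs and picks the smallest sample mean. The allocation problem asks which division, fixed in advance with knowledge of the distributions, makes a false selection least likely.

Chen et al. (2000) solved an approximate version of this problem for Gaussian outputs. Glynn and Juneja (2004) treated general light-tailed outputs and characterized the proportions $p^*$ that give the best exponential rate $z$. The rate cannot distinguish allocations that differ by $o(n)$ samples, although their error probabilities may have an unbounded ratio.

The closest refinement is due to Shi, Peng and Tuffin (2024). Following Bahadur and Rao (1960), they expand the error probability for fixed proportions, and they use the expansion to derive budget-dependent allocation rules. They set integrality aside and assume densities of bounded variation, which excludes counts and indicators. For two Bernoulli populations, Azriel, Mandel and Rinott (2012) and Kaufmann, Cappé and Garivier (2014) optimize the allocation on the exponential scale. Whether adaptive procedures can attain the rate $z$ is a separate question (see Degenne 2023, Goldberger 2026, Li and Wan 2026).

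In this paper we minimize the error probability itself, up to a factor $1+o(1)$, under exactly the assumption of Glynn and Juneja. Under an additional rational independence condition the minimum has the closed form

$$\frac{e^{-nz}}{\sqrt n}\prod_{j=2}^d\left(\frac{c_j}{\lambda_j}\cdot\frac{\ell_j}{e^{\ell_j}-1}\right)^{\lambda_j}(1+o(1)).$$

Here the $c_j$ are Bahadur–Rao constants and the $\lambda_j$ are the Lagrange multipliers of the rate problem. The last fraction is an arithmetic factor. For integer-valued populations of span one, it differs from one exactly when $p_1^*/p_j^*$ is rational.

When this ratio is irrational, nearby fractions still matter. A sampling ratio close to a fraction with denominator $b$ can lower the error by a relative amount of order $1/b$, while leaving $p^*$ has a quadratic cost. The two effects balance at $b\approx n^{1/3}$. We prove that this balance governs the exact optimum for almost all means in every integer-valued exponential family, in two settings. The first has any number of identically distributed competitors, so it includes $d=2$ and the slippage configurations of the indifference-zone literature. The second has three distinct populations, and there the result holds for a set of budgets of density one. We do not determine the second-order term for other configurations.

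Two earlier works contain related ideas. Decrouez and Hall (2013) showed that the arithmetic of the sample-size ratio affects Edgeworth expansions for sums of lattice means. Marshall and Steinerberger (2018) found that rational slopes are favored in a lattice-point optimization problem for triangles.

Section 2 derives sharp asymptotics for a given allocation, and Section 3 optimizes them. Section 4 treats integer-valued populations with identical competitors. Section 5 treats three distinct integer-valued populations.

## 2 SHARP ASYMPTOTICS OF THE PROBABILITY OF FALSE SELECTION

The populations are sampled independently. The index $j$ runs over the competitors $2,\dots,d$, and $\mu_1<\mu_j$ for all $j$. An *allocation* is a vector $N$ of positive integers with sum $n$. Let $S_i$ be the sum of the $N_i$ samples from population $i$, and let $\bar X_i=S_i/N_i$. As in Glynn and Juneja (2004), a tie counts as an error:

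$$E_j=\{\bar X_1\ge \bar X_j\},\qquad \mathrm{PFS}(N)=P\Big(\bigcup_jE_j\Big),\qquad P_n^*=\min_N \mathrm{PFS}(N).$$

A minimizer is called *optimal*. A sequence of allocations is *efficient* if $\mathrm{PFS}(N)/P_n^*\to1$.

### 2.1 Notation

Constants $c,C>0$ may depend on the populations but not on $n$. We write $\|y\|$ for the distance from $y$ to $\mathbb Z$ and $\{y\}$ for its fractional part. The variable $Z$ is standard normal.

Let $\Lambda_i$ be the cumulant generating function of $X_i$ and $I_i$ its Legendre transform. Let $\mathcal F_i$ be the range of $\Lambda_i'$ on the interior of the domain of $\Lambda_i$. The following assumption of Glynn and Juneja is in force throughout.

**Assumption 1** *Each $\mathcal F_i$ contains $[\mu_1,\max_j\mu_j]$ in its interior.*

On this interval $I_i$ is analytic and $I_i''>0$. For $p\ge0$ put

$$G_j(p)=\min_{\mu_1\le x\le\mu_j}\big(p_1I_1(x)+p_jI_j(x)\big).$$

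This function is concave and homogeneous. When $p_1,p_j>0$, the minimizer $x_j(p)$ is interior and analytic in $p$.

Let $p^*$ maximize $\min_jG_j$ on the simplex, with value $z$. Put $x_j=x_j(p^*)$ and $r_j=I_1(x_j)/I_j(x_j)$. Theorem 1 of Glynn and Juneja (2004) states that $p^*>0$ and

$$G_j(p^*)=z\ \text{ for all } j,\qquad \sum_jr_j=1.\tag{1}$$

With all functions evaluated at $x_j$, define

$$\theta_j=I_1',\qquad \eta_j=-I_j',\qquad D_j=p_1^*I_1''+p_j^*I_j'',\qquad \lambda_j=z/I_j=p_j^*+r_jp_1^*,$$

$$c_j=\Big[2\pi\big(p_1^*\theta_j^2/I_1''+p_j^*\eta_j^2/I_j''\big)\Big]^{-1/2}.$$

These numbers are positive, $p_1^*\theta_j=p_j^*\eta_j$, and $\sum_j\lambda_j=1$. The tangent to $G_j$ at $p^*$ is $L_j(p)=p_1I_1(x_j)+p_jI_j(x_j)$. By (1),

$$G_j\le L_j,\qquad \sum_j\lambda_jL_j(p)=z\sum_{i=1}^dp_i.\tag{2}$$

In particular, conditions (1) are also sufficient for a positive vector to maximize the rate.

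For an allocation $N$ put

$$u=N-np^*,\qquad \sigma_j=|\theta_jN_1-\eta_jN_j|/\sqrt{nD_j}.$$

Implicit differentiation of $x_j(p)$ shows that the Hessian form of $G_j$ at $p^*$ is $-(\theta_ju_1-\eta_ju_j)^2/D_j$. Hence

$$L_j(N)-G_j(N)=\tfrac12\sigma_j^2+O(|u|^3/n^2),\qquad \sum_j\sigma_j^2\asymp |u|^2/n.\tag{3}$$

The first relation holds for $N/n$ near $p^*$. The second holds for all $N$, because the linear forms $\theta_ju_1-\eta_ju_j$ vanish together only on multiples of $p^*$, while $\sum_i u_i=0$. It follows that the convex function $\sum_j\lambda_j(L_j-G_j)$ vanishes on the simplex only at $p^*$. Thus $p^*$ is unique.

If $X_i$ is lattice, write its lattice as $\xi_i+h_i\mathbb Z$ with $h_i$ maximal. Call $j$ *resonant* if $X_1$ and $X_j$ are both lattice and $h_1p_j^*/(h_jp_1^*)$ is rational. In that case define $\ell_j>0$ and $\omega_j$ by

$$\theta_jh_1\mathbb Z+\eta_jh_j\mathbb Z=\ell_j\mathbb Z,\qquad \omega_j=\theta_jN_1(\xi_1-x_j)-\eta_jN_j(\xi_j-x_j).$$

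Otherwise put $\ell_j=0$. Let

$$\Psi_j(N)=\begin{cases}\ \ell_j\displaystyle\sum_{w\in\omega_j+\ell_j\mathbb Z}e^{-w}P(\sigma_jZ\le w)&\text{if } j \text{ is resonant},\\[2mm] \ e^{\sigma_j^2/2}&\text{otherwise.}\end{cases}$$

Put $\chi(\ell)=\ell/(e^\ell-1)$ and $\chi(0)=1$. Conditioning on $Z$ and summing a geometric series gives

$$\chi(\ell_j)\,e^{\sigma_j^2/2}\le\Psi_j(N)\le(\chi(\ell_j)+\ell_j)\,e^{\sigma_j^2/2}.\tag{4}$$

### 2.2 Determining $P(E_j)$

Tilt $X_1$ and $X_j$ exponentially to a common mean $x$ near $x_j$, and write $\tilde P,\tilde E$ for the tilted law. Then

$$P(E_j)=e^{-N_1I_1(x)-N_jI_j(x)}\,\tilde E[e^{-W};E_j],\tag{5}$$

where $W=I_1'(x)(S_1-N_1x)+I_j'(x)(S_j-N_jx)$. For the choice $x=x_j(N)$, the exponent is $-G_j(N)$ and $E_j=\{W\ge0\}$.

Informally, only bounded values of $W$ matter in (5), and on that scale the law of $W$ is either flat or periodic. The next two lemmas make this precise.

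Let $V$ and $\varphi$ be the tilted variance and characteristic function of $W$. For $N/n$ near $p^*$,

$$(2\pi V)^{-1/2}=c_jn^{-1/2}\big(1+O(|u|/n+|x-x_j|)\big).$$

Taylor expansion of $\log\varphi$ gives a constant $s_0>0$ such that

$$|\varphi(s)-e^{-Vs^2/2}|\le Cn|s|^3e^{-Vs^2/4},\qquad |s|\le s_0.\tag{6}$$

**Lemma 1** *Let $N/n$ be near $p^*$, let $x=x_j(N)$, and let $1/n\le\ell\le2\pi/s_0$. If $|\varphi(s)|\le n^{-2}$ for $s_0<|s|\le2\pi/\ell$, then*

$$\chi(\ell)-Cn^{-1/2}\le\sqrt{2\pi V}\,e^{G_j(N)}P(E_j)\le\chi(\ell)+\ell+Cn^{-1/2}.$$

**Proof** Let $f(w)=e^{-w}1\{w\ge0\}$. Graham and Vaaler (1981) construct continuous integrable functions $f_-\le f\le f_+$ with integrals $\chi(\ell)$ and $\chi(\ell)+\ell$, whose transforms $\hat f_\pm(s)=\int f_\pm(w)e^{-isw}dw$ vanish for $|s|>2\pi/\ell$.

We have $\tilde Ef_\pm(W)=(2\pi)^{-1}\int\hat f_\pm\varphi$. The range $|s|>s_0$ contributes $O(1/n)$. Since $\hat f(s)=1/(1+is)$, we also have $|\hat f_\pm(s)-1|\le\int|f_\pm-f|+|s|$. Therefore (6) gives

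$$\big|\sqrt{2\pi V}\,\tilde Ef_\pm(W)-1\big|\le\int|f_\pm-f|+O(n^{-1/2}).$$

The result follows from (5). $\square$

The hypothesis is vacuous for $\ell=2\pi/s_0$. So for large $n$ and $N/n$ near $p^*$,

$$P(E_j)\asymp n^{-1/2}e^{-G_j(N)}.\tag{7}$$

**Lemma 2** *Uniformly for $|u|\le C\sqrt n$,*

$$P(E_j)=(1+o(1))\,c_jn^{-1/2}e^{-L_j(N)}\Psi_j(N).$$

**Proof** Let $\phi_1,\phi_j$ be the tilted characteristic functions of $X_1,X_j$. If $j$ is not resonant, then at $x=x_j$ we have $|\phi_1(\theta_js)\phi_j(\eta_js)|<1$ for every $s\ne0$. By continuity in $(s,x)$, Lemma 1 applies for every fixed small $\ell$ once $n$ is large. Let $\ell\downarrow0$ and use (3).

Now let $j$ be resonant, tilt to $x=x_j$, and put $T_i=S_i-N_ix_j$. Then $W=\theta_jT_1-\eta_jT_j$ lies in $\omega_j+\ell_j\mathbb Z$. Moreover $E_j=\{W\ge\rho T_j\}$, where $\rho=(\theta_jN_1-\eta_jN_j)/N_j=O(n^{-1/2})$.

Let $g_i$ be the centered normal density with variance $N_i/I_i''(x_j)$. Gnedenko's local limit theorem (Petrov 1975, Chapter VII) gives $\tilde P(T_i=y)=h_ig_i(y)+o(n^{-1/2})$, uniformly on the lattice of $T_i$.

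The values $y$ of $T_j$ compatible with $W=w$ form a progression of step $\theta_jh_1h_j/\ell_j$. Sum $\tilde P(T_1=(w+\eta_jy)/\theta_j)\,\tilde P(T_j=y)$ over those with $\rho y\le w$. Replacing the two factors in turn by their normal approximations, and then the sum by an integral, costs $o(n^{-1/2})$. Hence, uniformly for bounded $w$,

$$\begin{aligned}\tilde P(W=w,E_j)&=\frac{\ell_j}{\theta_j}\int_{\rho y\le w}g_1(\eta_jy/\theta_j)g_j(y)\,dy+o(n^{-1/2})\\&=\ell_jc_jn^{-1/2}\big(P(\sigma_jZ\le w)+o(1)\big).\end{aligned}$$

The second equality holds because the integrand is $\theta_j(2\pi V)^{-1/2}$ times a centered normal density of variance $(1+o(1))np_j^{*2}/D_j$.

For all $w$,

$$\tilde P(W=w,E_j)\le Cn^{-1/2}\tilde P(\rho T_j\le w)\le Cn^{-1/2}\min(1,e^{2w}),$$

since $\tilde Ee^{-2\rho T_j}$ is bounded. We may therefore multiply by $e^{-w}$ and sum over $w$. By (4), the resulting additive error is also a relative error $o(1)$. $\square$

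**Lemma 3** *For $N/n$ near $p^*$, $\mathrm{PFS}(N)=(1+O(e^{-cn}))\sum_jP(E_j)$. Any sequence of allocations with $\mathrm{PFS}(N)=O(n^{-1/2}e^{-nz})$ has $u=O(\sqrt n)$.*

**Proof** Let $j\ne k$ be competitors and fix $y\in(x_k,\mu_k)$. Independence gives $P(E_j,\bar X_k\le y)\le P(E_j)e^{-N_kI_k(y)}$. Tilting to $x_k(N)$ gives

$$P(E_k,\bar X_k>y)\le e^{-G_k(N)}\tilde P(\bar X_k>y)\le e^{-G_k(N)-cn}.$$

By (7), $P(E_j\cap E_k)\le Ce^{-cn}(P(E_j)+P(E_k))$. The Bonferroni inequalities give the first claim.

For the second, suppose that $N/n\to p$ along a subsequence. For $x\in[\mu_1,\mu_j]$, Cramér's theorem gives

$$\mathrm{PFS}(N)\ge P(\bar X_1\ge x)P(\bar X_j\le x)\ge e^{-n(p_1I_1(x)+p_jI_j(x))-o(n)}.$$

This also holds if a sample size stays bounded, because both factors are always positive. So $G_j(p)\ge z$ for all $j$, which forces $p=p^*$. Now (7) gives $G_j(N)\ge nz-C$. By (2), $\sum_j\lambda_j(L_j(N)-G_j(N))\le C$, and (3) finishes the proof. $\square$

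## 3 OPTIMAL ALLOCATION

Define

$$F_n(N)=\sum_jc_j\Psi_j(N)e^{nz-L_j(N)},\qquad K_n=\min_NF_n(N),\qquad K=\prod_j\Big(\frac{c_j\chi(\ell_j)}{\lambda_j}\Big)^{\lambda_j}.$$

We measure the imbalance of competitor $j$ by

$$t_j=N_j+r_jN_1-n\lambda_j-\gamma_j,\qquad \gamma_j=\frac1{I_j(x_j)}\log\frac{c_j\chi(\ell_j)}{K\lambda_j}.$$

Then $\sum_j\gamma_j=\sum_jt_j=0$, and

$$\frac{F_n(N)}K=\sum_j\lambda_j\frac{\Psi_j(N)}{\chi(\ell_j)}e^{-I_j(x_j)t_j},\qquad \sum_j\lambda_jI_j(x_j)t_j=0.\tag{8}$$

Let $J$ contain one index from each class of identically distributed competitors. For resonant $j$ put $\beta_j=[\theta_j(\xi_1-x_j)+r_j\eta_j(\xi_j-x_j)]/\ell_j$. The next assumption is needed only for the closed form.

**Assumption 2** *The numbers $r_j$ for $j\in J$, together with the $\beta_j$ for resonant $j\in J$, are linearly independent over $\mathbb Q$.*

It holds automatically when the competitors are identically distributed and not resonant. Lemma 6 below shows that it holds for almost all means in an integer-valued exponential family.

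**Theorem 1** *(a) Under Assumption 1, $K\le K_n=O(1)$ and*

$$P_n^*=(1+o(1))\,K_n\,n^{-1/2}e^{-nz}.$$

*A sequence of allocations is efficient if and only if $F_n(N)/K_n\to1$. Every efficient sequence has $N-np^*=O(\sqrt n)$.*

*(b) If Assumption 2 also holds, then $K_n\to K$. A sequence is then efficient if and only if*

$$t_j\to0\quad\text{and}\quad\Psi_j(N)\to\chi(\ell_j)\qquad\text{for all } j.\tag{9}$$

*For such a sequence, $N-np^*=o(\sqrt n)$ and $P(E_j)/\mathrm{PFS}(N)\to\lambda_j$.*

Thus in case (b) the pairwise errors, which (1) equates on the logarithmic scale, must be made proportional to the multipliers $\lambda_j$.

**Proof** (a) Jensen's inequality, (4) and (8) give

$$F_n(N)\ge K\exp\Big(\tfrac12\sum_j\lambda_j\sigma_j^2\Big).$$

So $K_n\ge K$, and $F_n(N)=O(1)$ forces $u=O(\sqrt n)$. On that range, Lemmas 2 and 3 give

$$\mathrm{PFS}(N)=(1+o(1))\,n^{-1/2}e^{-nz}F_n(N).$$

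A rounding of $np^*$ has $F_n=O(1)$. Hence all near-minimizers of $F_n$ lie in this range. By Lemma 3, so do all near-minimizers of $\mathrm{PFS}$. This proves (a).

(b) By (4), (8) and strict convexity of the exponential, $F_n(N)\to K$ is equivalent to (9). Condition (9) forces $\sigma_j\to0$ and makes the $j$th term of (8) tend to $\lambda_j$. It remains to show that $\limsup K_n\le K$.

Let $m_j$ be the size of class $j$, so that $\sum_{j\in J}m_jr_j=1$. Let $v$ be the vector of numbers in Assumption 2. By independence, every integer combination of its entries that equals an integer is a multiple of this relation. By Kronecker's theorem (Cassels 1957), the multiples of $v$ modulo one are dense in the subgroup of the torus defined by $\sum_{j\in J}m_jy_j\in\mathbb Z$, with no constraint on the $\beta$ coordinates.

Fix a small $\delta>0$. By compactness there is a $T$ such that any $T$ consecutive multiples of $v$ are $\delta$-dense in this subgroup. Since $\sum_{j\in J}m_j(n\lambda_j+\gamma_j)=n$, we can choose $N_1$ within $T$ of $np_1^*$ with two properties:

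- each $n\lambda_j+\gamma_j-r_jN_1$ is within $\delta$ of an integer $N_j$;
- each $\beta_jN_1$ is within $\delta$ of any prescribed residue modulo one.

The integer $\sum_iN_i$ is within $d\delta$ of $n$, so $N$ is an allocation, and $|t_j|\le\delta$. For resonant $j$,

$$\omega_j/\ell_j=\beta_jN_1-\eta_j(\xi_j-x_j)(n\lambda_j+\gamma_j+t_j)/\ell_j.$$

We can therefore arrange that $\{\omega_j/\ell_j\}=1-\sqrt\delta+O(\delta)$. As $u$ is bounded, $\sigma_j\to0$, and so

$$\Psi_j(N)=\frac{\ell_je^{-\ell_j\{\omega_j/\ell_j\}}}{1-e^{-\ell_j}}+o(1)=\chi(\ell_j)+O(\sqrt\delta)+o(1).$$

For the other competitors, $\Psi_j\to1$. Hence $\limsup K_n\le K+O(\sqrt\delta)$, and $\delta$ is arbitrary. $\square$

**Example 1** Take two Poisson populations and put $y=\log(\mu_2/\mu_1)$. Solving (1) gives

$$x_2=\frac{\mu_2-\mu_1}{y},\qquad \eta_2=\log\frac y{1-e^{-y}},\qquad \theta_2=y-\eta_2,\qquad p_1^*=\frac{\eta_2}y.$$

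Since $p_1^*$ tends to $1/2$ as $y\to0$ and to $0$ as $y\to\infty$, for each integer $q\ge3$ some $y$ gives $p_1^*=1/q$. Then $\ell_2=\eta_2$ and $\beta_2=-qx_2$. Scale both means so that $x_2$ is irrational. Theorem 1(b) gives $K=c_2\chi(\eta_2)$, whereas the formula for populations with densities would give $c_2$. The factor $\chi(\eta_2)$ tends to zero as $q\to\infty$. Arbitrarily close instances with irrational $p_1^*$ have no such factor, so $K$ is discontinuous in the means.

If $q$ divides $n$, then $np^*$ is itself an allocation, with $\sigma_2=\omega_2=0$. By Lemma 2, $\mathrm{PFS}(np^*)/P_n^*\to e^{\eta_2}$ along these budgets. This limit is about $4.7$ for $q=3$ and is unbounded in $q$.

**Example 2** Keep $q=3$, but scale the means so that $x_2=1/3$. If $n\equiv1\pmod 3$, every allocation has $\omega_2\in\ell_2/3+\ell_2\mathbb Z$. Hence $F_n=c_2\psi(\sigma_2)$ for a fixed continuous function $\psi$, which tends to infinity by (4).

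The point of $\ell_2/3+\ell_2\mathbb Z$ nearest to zero is positive, and its term dominates $\psi(\sigma)-\psi(0)$ as $\sigma\downarrow0$. So $\min\psi<\psi(0)$. The available values of $\sigma_2$ are spaced $O(n^{-1/2})$ apart. Along these budgets, every efficient sequence therefore has $|N-np^*|\asymp\sqrt n$. Thus the order $\sqrt n$ in part (a) cannot be improved, and Assumption 2 cannot simply be dropped from part (b).

## 4 RATIONAL LOCKING WITH IDENTICAL COMPETITORS

By an *integer-valued exponential family* we mean the exponential tilts of a nondegenerate law on $\mathbb Z$ with maximal span one. The natural parameter ranges over the interior, assumed nonempty, of the domain of the cumulant generating function $\Lambda$. Examples are the Bernoulli, binomial, Poisson and negative binomial families. From now on all populations belong to one such family, so Assumption 1 holds.

Put $\alpha=p_1^*/p_2^*$ and $\kappa=(\theta_2p_2^*)^2/D_2$, and define

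$$\Gamma_n(a,b)=\frac{\kappa n}2\Big(\frac ab-\alpha\Big)^2-\frac{\theta_2}{2b},\qquad \Gamma_n=\min_{a,b\in\mathbb N}\Gamma_n(a,b).$$

**Theorem 2** *Fix an integer-valued exponential family and $d\ge2$, and let $\mu_1<\mu_2=\dots=\mu_d$. For Lebesgue-almost every $(\mu_1,\mu_2)$,*

$$P_n^*=\frac{(d-1)c_2}{\sqrt n}\exp\big(-nz+\Gamma_n+O(n^{-2/5})\big),\qquad \Gamma_n=-n^{-1/3+o(1)}.$$

*For large $n$, every optimal allocation has $N_2=\dots=N_d$. It has an associated fraction $a/b$, with $b=n^{1/3+o(1)}$ and $\Gamma_n(a,b)=\Gamma_n+O(n^{-2/5})$, such that*

$$\Big|\frac{N_1}{N_2}-\frac ab\Big|\le n^{-5/6+o(1)},\qquad\text{whereas}\qquad\Big|\frac{N_1}{N_2}-\frac{p_1^*}{p_2^*}\Big|=n^{-2/3+o(1)}.$$

*In particular, $|N-np^*|=n^{1/3+o(1)}$.*

The optimal sampling ratio is thus much closer to $a/b$ than to the rate-optimal ratio. The proof uses Lemmas 4, 5 and 6, which do not require identical competitors. For $|u|\le C\sqrt n$ define $Q_j$ by

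$$P(E_j)=c_jn^{-1/2}e^{-G_j(N)}(1+Q_j).$$

**Lemma 4** *Let $|u|\le C\sqrt n$, and let $b$ be the least positive integer with $\|bN_1/N_j\|\le n^{-1/2}\log n$. Then*

$$|Q_j|\le\frac{\theta_j}{2b}+O(b^{-2}+n^{-1/2}\log n).$$

**Lemma 5** *There is a constant $c_0>0$ with the following property. Let $|u|\le C\sqrt n$ and $0<\zeta\le1/10$. Let $a,b$ be coprime positive integers with $n^{1/4}\le b\le n^{2/5}$. Let $x'$ minimize $aI_1+bI_j$, and put $R=bN_1-aN_j$. If*

$$|R|\le c_0\zeta\sqrt{n/\log n}\qquad\text{and}\qquad\{Rx'\}\in[\zeta,3\zeta],$$

*then $Q_j\le-(\tfrac12-3\zeta)\theta_j/b+O(n^{-1/2})$.*

**Lemma 6** *The map $\mu\mapsto(x_2,p_2^*,\dots,p_d^*)$ is analytic, and its Jacobian is nonzero almost everywhere. The same holds for $(\mu_1,\mu_2)\mapsto(x_2,p_2^*)$ when the competitors are identical. For $d\ge3$, $r_2$ is a nonconstant analytic function of $\mu$. For almost every $\mu$, no competitor is resonant and Assumption 2 holds.*

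In particular, preimages of null sets under these maps are null.

**Proof of Lemma 4** Because the span is one, $|\phi_i(2\pi s)|\le e^{-c\|s\|^2}$, uniformly for tilts near $x_j$. So, with $\varepsilon=C\sqrt{(\log n)/n}$,

$$|\varphi(s)|>n^{-2}\quad\text{implies}\quad\Big\|\frac{I_1'(x)s}{2\pi}\Big\|\le\varepsilon\ \text{ and }\ \Big\|\frac{I_j'(x)s}{2\pi}\Big\|\le\varepsilon.\tag{10}$$

Take $x=x_j(N)$ and $\theta'=I_1'(x)=\theta_j+O(n^{-1/2})$, so that $-I_j'(x)=\theta'N_1/N_j$. Suppose that $s>s_0$ and $|\varphi(s)|>n^{-2}$. By (10), the integer $b'$ nearest to $\theta's/2\pi$ is positive, and $\|b'N_1/N_j\|=O(\varepsilon)$. Hence $b'\ge b$ and $s\ge2\pi(b-\varepsilon)/\theta'$.

Dirichlet's theorem gives $b\le\sqrt n$. So Lemma 1 applies with $\ell=\min(\theta'/(b-2\varepsilon),\,2\pi/s_0)$. Since $\chi(\ell)=1-\ell/2+O(\ell^2)$, the result follows. $\square$

**Proof of Lemma 5** Tilt to $x'=x_j+O(n^{-1/2})$. Then $I_1'(x')=b\ell$ and $-I_j'(x')=a\ell$, where $\ell=(1+O(n^{-1/2}))\theta_j/b$. In terms of the integer $Y=bS_1-aS_j$,

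$$W=\ell(Y-Rx'),\qquad E_j=\{Y\ge R\bar X_j\}.$$

We first bound the point masses of $Y$. Suppose that $|s|\le\pi/\ell$ and $|\varphi(s)|>n^{-2}$. By (10), $b\ell s/2\pi$ and $a\ell s/2\pi$ are within $\varepsilon$ of integers $k$ and $k'$. Then $|ak-bk'|\le(a+b)\varepsilon<1$, so $b$ divides $k$. Since $|k|\le b/2+\varepsilon$, we get $k=0$, and hence $|s|\le s_0$. Fourier inversion and (6) now give

$$\max_y\tilde P(Y=y)\le\frac\ell{2\pi}\int_{-\pi/\ell}^{\pi/\ell}|\varphi(s)|\,ds\le\ell c_jn^{-1/2}\big(1+O(n^{-1/2})\big).$$

Let $A=\{|R(\bar X_j-x')|\ge\zeta\}$. If $c_0$ is small, Chernoff's bound gives $\tilde P(A)\le2n^{-4}$. On $E_j$ we have $e^{-W}\le e^{-\ell R(\bar X_j-x')}$, which has a bounded second moment. By the Cauchy–Schwarz inequality, $A$ contributes $O(n^{-2})$ to the expectation in (5).

On $E_j\setminus A$ we have $Y>Rx'-\zeta\ge\lfloor Rx'\rfloor$, and so $Y-Rx'\ge1-3\zeta$. Summing a geometric series yields

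$$\tilde E[e^{-W};E_j]\le c_jn^{-1/2}\big(\chi(\ell)e^{3\zeta\ell}+O(n^{-1/2})\big).$$

To conclude, use $N_1I_1(x')+N_jI_j(x')\ge G_j(N)$ and $\ell^2=O(n^{-1/2})$. $\square$

**Proof of Lemma 6** Write $w_j=p_j/p_1$, and regard $G_j$ as a function of $(p_1,p_j)$. The equation $G_j(1,w_j)=g$ defines $w_j$ analytically in $(g,\mu)$, with positive derivative in $g$. The ratio $I_1/I_j$ at the minimizer has positive derivative in $w_j$. By the implicit function theorem, (1) determines $p^*$, $x_j$ and $r_j$ analytically on the connected parameter set. By Sard's theorem, the Jacobian claims follow once we show that the images have interior points.

The family is not Gaussian, so $\Lambda'''(y^0)\ne0$ for some $y^0$. Take any $w^0>0$ with $\sum_j(w_j^0)^2=1$, and let $(y,w)$ be near $(y^0,w^0)$. For small $s>0$, give populations 1 and 2 the natural parameters $\vartheta_1=y-w_2s$ and $\vartheta_2=y+s$. The minimizer in $G_2(1,w_2)$ is then $\Lambda'(y)$.

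Choose $\vartheta_j>\vartheta_1$ so that $G_j(1,w_j)=G_2(1,w_2)$. The left side is strictly increasing in $\vartheta_j$ and is of order $(\vartheta_j-\vartheta_1)^2$. So $\vartheta_j$ is continuous in $s$, and $\vartheta_j-\vartheta_1\asymp s$. Taylor expansion shows that the ratio $I_1/I_j$ at the minimizer is

$$r_j=w_j^2\Big(1-\frac{\Lambda'''(y)}{3\Lambda''(y)}(\vartheta_j-\vartheta_1)+O(s^2)\Big).$$

Thus $\sum_jr_j$ tends to $\sum_jw_j^2$ as $s\to0$, and departs from it by at least $cs$ in a fixed direction. If $\sum_jw_j^2$ is close to one and on the appropriate side, some $s$ gives $\sum_jr_j=1$, so that (1) holds. These $(y,w)$ form a nonempty open set, as required. For identical competitors, take all $w_j$ equal.

The same construction brings $(r_j)$ arbitrarily close to any point of the simplex. So $r_2$ is nonconstant when $d\ge3$, and no nontrivial linear relation among the $r_j$ holds identically. Each rational relation therefore holds only on a null set. Resonance is also confined to a null set, by the Jacobian claim. $\square$

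Put $\Delta(N)=\log\big(\sqrt n\,e^{nz}\,\mathrm{PFS}(N)/K\big)$. If no competitor is resonant and $u=O(\sqrt n)$, Lemma 3 gives

$$\Delta(N)=\log\sum_j\lambda_j(1+Q_j)\,e^{L_j(N)-G_j(N)-I_j(x_j)t_j}+O(e^{-cn}).\tag{11}$$

Call a number $y$ *Diophantine* if for each $\epsilon>0$ there is $c>0$ with $\|by\|\ge cb^{-1-\epsilon}$ for all integers $b\ge1$. Almost every number is Diophantine.

**Proof of Theorem 2** Write $x=x_2$ and $q=a+(d-1)b$. By Lemma 6 we may assume that $\alpha$ is Diophantine. We may also assume that only finitely many pairs $(a,b)$ satisfy

$$|a/b-\alpha|\le b^{-1.995}\quad\text{and}\quad\|hqx\|\le b^{-1/4}\ \text{ for some integer } 1\le h\le b^{0.24}.\tag{12}$$

Indeed, in a bounded region, the $(\alpha,x)$ satisfying (12) for a given $b$ and some $a$ have measure $O(b\cdot b^{-1.995}\cdot b^{-0.01})$. This is summable in $b$, so the Borel–Cantelli lemma applies.

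No competitor is resonant, so Theorem 1(b) applies with $K=(d-1)c_2$. Since $t_j-t_k=N_j-N_k$, optimal allocations have $N_2=\dots=N_d$ for large $n$. For any allocation of this form with $u=O(\sqrt n)$, all $t_j$ vanish, and (3) and (11) give

$$\Delta(N)=\frac{\kappa n}2\Big(\frac{N_1}{N_2}-\alpha\Big)^2+\log(1+Q_2)+O(n^{-1/2}).\tag{13}$$

Because $\alpha$ is Diophantine, the two bounds $b\le n^{1/3+o(1)}$ and $|a/b-\alpha|\le n^{o(1)}(nb)^{-1/2}$ together imply

$$b=n^{1/3+o(1)},\qquad |a/b-\alpha|=n^{-2/3+o(1)}.\tag{14}$$

*The size of $\Gamma_n$.* Let $B=n^{1/3+\epsilon}$. Dirichlet's theorem gives $b\le B$ with $|b\alpha-a|\le1/B$, and necessarily $b\ge B^{1-o(1)}$. For large $n$, therefore, $\Gamma_n(a,b)\le-\theta_2/(4B)$. Only finitely many pairs satisfy this inequality, so the minimum is attained, and $\Gamma_n\le-n^{-1/3-o(1)}$. A minimizing pair is coprime and satisfies the two bounds preceding (14). Hence it satisfies (14), and $\Gamma_n=-n^{-1/3+o(1)}$.

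*Upper bound.* Take a minimizing pair. By Dirichlet's theorem there is a reduced fraction $k/h$ with $h\le b^{1/4}$ and $|hqx-k|\le b^{-1/4}$. Since (12) fails for large $n$, we have $h>b^{0.24}$. The multiples $0,qx,\dots,(h-1)qx$ come within $1/h$ of every multiple of $1/h$ modulo one. They are therefore $n^{-0.08+o(1)}$-dense.

Let $N_2=\dots=N_d$ run through $h$ consecutive integers starting at $\lceil bn/q\rceil$. Then $R=bN_1-aN_2=bn-qN_2$ moves in steps of $q$. Moreover $|R|\le qh\le n^{5/12+o(1)}$, and $|R(x'-x)|\le n^{-1/4+o(1)}$ by (14). So one of these allocations satisfies the hypotheses of Lemma 5 with $\zeta=n^{-0.07}$. It has $|N_1/N_2-a/b|\le n^{-11/12+o(1)}$, and (13) gives

$$\Delta(N)\le\Gamma_n+O(\zeta/b+n^{-1/2})=\Gamma_n+O(n^{-2/5}).\tag{15}$$

*Lower bound.* Let $N$ be optimal. Take $b$ from Lemma 4, and let $a$ be the integer nearest to $bN_1/N_2$. Then $|N_1/N_2-a/b|\le(\log n)/(b\sqrt n)$, and $b\to\infty$ because $\alpha$ is irrational. By (13),

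$$\Delta(N)\ge\frac{\kappa n}2\Big(\frac{N_1}{N_2}-\alpha\Big)^2-\frac{\theta_2}{2b}-O(b^{-2}+n^{-1/2}\log n).\tag{16}$$

By (15), the left side is at most $-n^{-1/3-o(1)}$. Hence $b\le n^{1/3+o(1)}$ and $|N_1/N_2-\alpha|\le C(nb)^{-1/2}$. So (14) holds for this pair too, and $|N_1/N_2-a/b|\le n^{-5/6+o(1)}$. Substituting in (16) gives

$$\Delta(N)\ge\Gamma_n(a,b)-n^{-1/2+o(1)}.$$

Together with (14) and (15), this proves all the claims. $\square$

## 5 THREE DISTINCT POPULATIONS

With distinct competitors, an allocation must approach a fraction and keep the imbalances $t_j$ small at the same time. We show that for $d=3$ the two requirements are compatible for almost all budgets.

**Theorem 3** *Fix an integer-valued exponential family and let $d=3$. For Lebesgue-almost every $\mu$ with $\mu_1<\min(\mu_2,\mu_3)$, there is a set of budgets of natural density one along which*

$$P_n^*=K\,n^{-1/2}\exp\big(-nz-n^{-1/3+o(1)}\big).$$

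*Along this set, every optimal allocation has $|N-np^*|=n^{1/3+o(1)}$. At least one of its ratios $N_1/N_j$ is within $n^{-5/6+o(1)}$ of a fraction with denominator $n^{1/3+o(1)}$.*

### 5.1 Proof of Theorem 3

We count favorable allocations by a second moment argument over $n$. Write $x,r,\lambda,\gamma,t$ for the quantities with subscript 2, so that $t_3=-t$, and put $p=p_2^*$.

By Lemma 6 it suffices to work on a compact box on which $(\alpha,p,x)$ are smooth coordinates. We may assume that $\alpha$, $p_1^*/p_3^*$ and $r$ are Diophantine. By the Borel–Cantelli lemma we may also assume that

$$\|m_1p_1^*+m_2p_2^*\|\ge c|m|^{-3}\qquad\text{for all nonzero } m\in\mathbb Z^2.\tag{17}$$

Fix small rationals $\epsilon,\delta>0$. Let $M$ be a power of two and let $M\le n<2M$. We write $A\lessapprox B$, or $A=O^*(B)$, if $|A|\le M^{C\epsilon}B$ for large $M$, with $C$ absolute. We take $\epsilon$ so small that these factors do not affect the comparisons of powers below.

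Let $\mathcal B$ be the set of reduced fractions $f=a/b$ with

$$M^{1/3+\epsilon}\le b\le M^{1/3+2\epsilon},\qquad |a/b-\alpha|\le\delta(Mb)^{-1/2}.$$

Distinct members are at least $M^{-2/3-4\epsilon}$ apart, so $|\mathcal B|\lessapprox1$. Put $\rho=\delta\sqrt{M/\log M}$. With $R$ and $x'$ as in Lemma 5 for $j=2$, call $(N_1,N_2)\in\mathbb Z^2$ a *hit* for $f$ if

$$|R|\le\rho,\qquad |t|\le\delta b^{-1/2},\qquad\{Rx'\}\in[0.1,0.3].$$

Define $\pi_f$ and $\tau_f$ by

$$\pi_f=\frac{\lambda\,(a,b)}{b+ar}=(p_1^*,p_2^*)+\tau_f(1,-r).$$

Then $|\tau_f|\asymp|f-\alpha|$ and $|\tau_f-\tau_{f'}|\asymp|f-f'|$. Solving for $(N_1,N_2)$ in terms of $R$ and $t$ shows that a hit satisfies

$$(N_1,N_2)=n\pi_f+O(\rho/b),\qquad |u|\le C\delta\sqrt{M/b}.\tag{18}$$

In particular, a hit defines an allocation, with $N_3=n-N_1-N_2$.

**Lemma 7** *As $M\to\infty$, $\sum_{f\in\mathcal B}\rho\,b^{-3/2}\to\infty$.*

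**Proof** Let $64M^{1/3+\epsilon}\le B\le M^{1/3+2\epsilon}$ and $w=\delta(MB)^{-1/2}$. By Dirichlet's theorem, each point of $[\alpha-w/2,\alpha+w/2]$ is within $1/(bB)$ of a reduced fraction $a/b$ with $b\le B$. Such a fraction has $|b\alpha-a|\le bw/2+1/B$, so $b\ge w^{-1/2}M^{-o(1)}$. Hence $1/(bB)=o(w)$, and the fraction is within $w$ of $\alpha$.

At most $1+2wy^2$ of these fractions have $b\le y$. Summing over dyadic ranges, those with $b\le B/64$ cover a length of at most $w/4+o(w)$. Each of the others covers at most $128/B^2$. So at least $cB^2w$ members of $\mathcal B$ have $B/64<b\le B$.

These members contribute at least $c\delta^2/\sqrt{\log M}$ to the sum. There are at least $c\epsilon\log M$ disjoint ranges of this kind. $\square$

**Lemma 8** *For almost every $\mu$, the proportion of $n\in[M,2M)$ that have a hit for some $f\in\mathcal B$ tends to one.*

**Proof** Let $g$ and $g_0$ be smooth nonzero functions with values in $[0,1]$. Let $g$ be supported in $[-1,1]$, and let $g_0$ be 1-periodic and supported in $[0.1,0.3]$ modulo one. Put

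$$H_f(n)=\sum_{(N_1,N_2)\in\mathbb Z^2}g(R/\rho)\,g(t\sqrt b/\delta)\,g_0(Rx').$$

Two hits for the same $f$ and $n$ would differ by a vector $(i_1,i_2)$ with $0<|i_1|\le C\sqrt M/b$ and $\|ri_1\|\le2\delta b^{-1/2}$. As $r$ is Diophantine, this would force $b\le M^{1/3+o(1)}$. Hence $0\le H_f\le1$ for large $M$.

Write each $m\in\mathbb Z^2$ as $\nu_1(b,-a)+\nu_2(r,1)$, so that $m\cdot\pi_f=\lambda\nu_2$. With Fourier transforms now normalized by $e^{-2\pi i\nu y}$, Poisson summation gives

$$H_f(n)=\frac{\rho\delta}{\sqrt b\,(b+ar)}\sum_{h\in\mathbb Z}\sum_{m\in\mathbb Z^2}\hat g_0(h)\,\hat g\big(\rho(\nu_1-hx')\big)\,\hat g\Big(\frac{\delta\nu_2}{\sqrt b}\Big)e^{-2\pi i\nu_2(n\lambda+\gamma)}.$$

The term $(m,h)=(0,0)$ is a constant $A_f\asymp\rho b^{-3/2}$. By rapid decay, we may keep only the terms with $|h|\le M^\epsilon$, $|\nu_1-hx'|\le M^\epsilon/\rho$ and $|\nu_2|\le M^\epsilon\sqrt b$, at a cost $O(1/M)$. Since $x'-x=O(M^{-2/3})$, the retained terms satisfy

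$$m=hx(b,-a)+\nu_2(r,1)+O^*(M^{-1/6}),\qquad \nu_2=O^*(M^{1/6}).\tag{19}$$

For given $h$, (19) confines $m_2$ to an interval of length $O^*(M^{1/6})$, and $m_1-rm_2$ to an interval of length $O^*(M^{-1/6})$. As $r$ is Diophantine, only $O^*(1)$ terms are retained.

We claim that the following holds for almost every $\mu$ and all large $M$. If $(m,h)$ and $(m',h')$ are retained for distinct fractions $f$ and $f'$, and are not both zero, then

$$\|\lambda(\nu_2-\nu_2')\|\ge M^{-0.9}.\tag{20}$$

*Case $h=h'=0$.* Here $|m|\lessapprox M^{1/6}$ and

$$\lambda\nu_2=m_1p_1^*+m_2p_2^*+\tau_f(m_1-rm_2),$$

where the last term is $O^*(M^{-5/6})$. The same holds for $m'$. If $m\ne m'$, then (17) gives (20). If $m=m'\ne0$, the difference in (20) is $(\tau_f-\tau_{f'})(m_1-rm_2)$. Its modulus is $o(1)$ and at least $M^{-5/6-C\epsilon}$, so (20) holds again.

*Case $(h,h')\ne(0,0)$.* The integer vector $(U,U')=h(a,b)-h'(a',b')$ is nonzero, and $U-\alpha U'=O^*(M^{-1/3})$. As $\alpha$ is Diophantine, $|U|\ge M^{1/3-C\epsilon}$.

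Suppose that (20) fails, and let $k=O^*(M^{1/6})$ be the integer nearest to $\lambda(\nu_2-\nu_2')$. Put $(i_1,i_2)=m-m'$. From (19) and the identity $\lambda=p(1+r\alpha)$ we obtain

$$i_2=-Ux+k/\lambda+O^*(M^{-1/6}),\qquad \alpha i_1+i_2=k/p+O^*(M^{-1/6}).\tag{21}$$

Fix $\alpha$, which fixes $\mathcal B$. We bound the measure of the pairs $(p,x)$ for which (21) can hold. There are $O^*(1)$ choices of $(f,f',h,h')$, and for each $k$ there are $O(|U|)$ choices of $i_2$. Fix all of these.

For each $p$, the function $-Ux+k/\lambda$ has derivative $-U+O(|k|)$ in $x$. So the first relation confines $x$ to a set of measure $O^*(M^{-1/6}/|U|)$. If $k\ne0$, the second relation requires $k/p-i_2$ to be within $O^*(M^{-1/6})$ of $\alpha\mathbb Z$. This confines $p$ to a set of measure $O^*(M^{-1/6})$.

Summing over $i_2$ gives measure $O^*(M^{-1/6})$ for $k=0$, and $O^*(M^{-1/3})$ for each other $k$. The total is $O^*(M^{-1/6})$, which is summable over powers of two. The Borel–Cantelli lemma and Fubini's theorem prove (20).

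Now average over $n$ uniform in $[M,2M)$. By (20), each nonconstant exponential that occurs has average $O(M^{-0.1})$. For the first moment we use (20) with $(m',h')=(0,0)$. Hence

$$EH_f=A_f+O^*(M^{-0.1}),\qquad EH_fH_{f'}=A_fA_{f'}+O^*(M^{-0.1})\quad(f\ne f').$$

Since $H_f^2\le H_f$, the sum $\sum_fH_f$ has mean $\sum_fA_f+o(1)$ and variance at most $\sum_fA_f+o(1)$. Lemma 7 and Chebyshev's inequality finish the proof. $\square$

**Proof of Theorem 3** We first check that competitor 3 does not cancel the gain at a hit. By (18), a hit for $f$ has

$$N_1/N_3=y_f+O(M^{-5/6}),\qquad y_f=\frac{\pi_{f,1}}{1-\pi_{f,1}-\pi_{f,2}}.$$

For fixed $\alpha$ and $x$, the derivative of $y_f$ in $p$ is bounded away from zero. So the values of $p$ for which $\|b'y_f\|\le M^{-0.45}$, for some $f\in\mathcal B$ and some $1\le b'\le M^{0.35}$, have measure $O^*(M^{-0.1})$. For almost every $\mu$ this happens for only finitely many $M$. Lemma 4 then gives $Q_3=O(M^{-0.35})$ at every hit.

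For small $\delta$, Lemma 5 with $\zeta=0.1$ gives $Q_2\le-\theta_2/(5b)+O(n^{-1/2})$. The terms linear in $t$ cancel in (11), by (8). So (3) and (18) give

$$\Delta(N)\le\frac{C\delta^2}b-\frac{\lambda\theta_2}{5b}+o(1/b)\le-\frac cb,$$

provided $\delta$ is small enough. By Lemma 8, $\min_N\Delta(N)\le-n^{-1/3-3\epsilon}$ on a set of budgets of density one. A diagonal argument in $\epsilon$ yields a set of density one along which

$$\min_N\Delta(N)\le-n^{-1/3-o(1)}.\tag{22}$$

Let $n$ belong to this set and let $N$ be optimal, so that $u=O(\sqrt n)$. Let $b_j$ be the integer of Lemma 4. Then $\|b_jp_1^*/p_j^*\|\le n^{-1/2}\log n+Cb_j|u|/n$, and the Diophantine property gives

$$1/b_j\le n^{o(1)}\sqrt{(1+|u|)/n}.\tag{23}$$

Jensen's inequality in (11), together with (3) and Lemma 4, gives

$$\Delta(N)\ge c|u|^2/n-C/\min_jb_j-Cn^{-1/2}\log n.\tag{24}$$

By (22) and (24), $\min_jb_j\le n^{1/3+o(1)}$. So (23) gives $|u|\ge n^{1/3-o(1)}$. Since $\Delta(N)<0$, (23) and (24) also give $|u|^2/n\le n^{o(1)}\sqrt{|u|/n}$, that is, $|u|\le n^{1/3+o(1)}$.

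Substituting back, $\min_jb_j=n^{1/3+o(1)}$ and $\Delta(N)=-n^{-1/3+o(1)}$. The assertion about $N_1/N_j$ follows from the definition of $b_j$. $\square$
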